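# A short proof of stability for job scheduling with interruptible setup and processing times: An approach based on a distance-weighted index

Claude

*Autonomous unpublished manuscript*

## Abstract

A single server travels on a network and processes jobs that arrive at some of its nodes. Any switch or service may be interrupted. Tian and Shone (2025) proved that, when the traffic intensity is below one, some deterministic stationary policy has a finite long-run average holding cost that is independent of the initial state. Their proof uses an enlarged state space, a stability theorem for polling systems and a limit of optimal policies for truncated problems. We give a short proof by exhibiting such a policy: the server heads for the queue that maximizes its length divided by one plus its distance from the server. Stability follows from a one-step drift calculation. The policy needs no knowledge of the rates, and the calculation also gives an explicit bound on its cost.

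*Keywords:* Job scheduling; stability; index policies; Lyapunov functions

## 1 Introduction

A server that is shared between several queues loses processing time whenever it switches between them. It is a familiar principle that this loss need not reduce the stability region, provided that switches become rare when queues are long. Perkins and Kumar (1989) established this for deterministic manufacturing systems, using policies that select and clear a queue containing at least a fixed fraction of the backlog. For stochastic polling systems, Altman et al. (1992) treated cyclic routing, and Foss and Last (1996) treated exhaustive service with state-dependent routing.

Tian and Shone (2025) introduced a Markov decision process (MDP) in which setups are journeys through a network and can be abandoned at any moment. The state records the server's position but not its destination, so a cyclic polling rule is generally not a stationary policy. Their stability theorem (Theorem 2.2 in their paper) asserts that a stable deterministic stationary policy nevertheless exists. To prove it, they add a memory variable to the state and apply the result of Altman et al. (1992). They then verify the four approximating-sequence conditions of Sennott (1999), using four inductive properties of finite-horizon value functions, and extract an optimal policy that ignores the added variable. We are not aware of any other proof of this theorem.

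Our approach is to write down a policy and check it directly. Policies of a similar form have been studied in other models. Hsieh et al. (2017) give a multiplicative bias to the queues currently being served, and prove stability by estimating drift over windows of many time steps. The index closest to ours is that of Mohammadalizadeh and Karl (2026), who divide queue lengths by affine functions of the switching time. They analyze the sum of squared queue lengths over service frames and obtain stability within a scaled-down capacity region.

Our tools are also familiar. The drift method goes back to Foster (1953); see Meyn and Tweedie (2009). Workload arguments are standard for polling systems (Boxma and Groenendijk (1987)), and maxima of linear functions are standard Lyapunov functions for queueing networks (Bertsimas et al. (2001)). The step that makes our proof short is to subtract a multiple of the largest index from the squared workload. When queues are long, the resulting function has negative drift both while the server works and while it travels. There is then no need to analyze visits, cycles or frames.

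This paper makes two contributions:

- We prove the stability theorem of Tian and Shone (2025) in full, without polling theory, extra state variables, truncation or dynamic programming. Beyond elementary Markov chain facts, we use only the renewal-reward theorem.
- We show that one explicit policy, depending only on the network, is stable for all rates with traffic intensity below one, and we bound its average cost.

Section 2 describes the model and states the theorem. Section 3 defines the policy and proves the two properties that make it stable. Section 4 concludes, and Appendix A contains the routine deduction of the theorem from those properties.

## 2 Problem Formulation

We use the uniformized model of Tian and Shone (2025). The network is a finite connected graph with a numbered node set $V$, and $D=\{1,\dots,d\}\subseteq V$ is the set of *demand points*. We write $\delta(v,i)$ for the number of edges on a shortest path from $v$ to $i$. Demand point $i$ has arrival rate $\lambda_i>0$, processing rate $\mu_i>0$ and holding cost $c_i>0$. The switching rate between adjacent nodes is $\tau>0$. Time is scaled so that
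$$\sum_{i\in D}\lambda_i+\max\{\mu_1,\dots,\mu_d,\tau\}=1.$$

A state $\mathbf x=(v,(x_1,\dots,x_d))$ in $S:=V\times\mathbb N_0^d$ lists the server's position and the job counts. At each time step the server chooses either to remain at $v$ or to attempt a switch to an adjacent node. Exactly one of the following events then occurs:

- A job arrives at $i$, with probability $\lambda_i$ for each $i\in D$.
- If the server chose to remain at $v\in D$ and $x_v\geq1$, a job departs from $v$, with probability $\mu_v$.
- If the server attempted a switch, it reaches the chosen node, with probability $\tau$.
- With the remaining probability, the state is unchanged.

A *deterministic stationary* policy $\theta$ assigns one action to each state. With single-step cost $f(\mathbf x):=\sum_{i\in D}c_ix_i$, its average cost from initial state $\mathbf x$ is
$$g_\theta(\mathbf x):=\liminf_{T\to\infty}\frac1T\,\mathbb E_{\mathbf x}\left[\sum_{t=0}^{T-1}f(\mathbf x(t))\right],\tag{1}$$
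where $\mathbf x(t)$ is the state at step $t$ under $\theta$. The *traffic intensity* is $\rho:=\sum_{i\in D}\lambda_i/\mu_i$. We also use the constants
$$m:=1+\max_{v\in V,\,i\in D}\delta(v,i),\qquad s:=\sum_{i\in D}\frac1{\mu_i},\qquad \kappa:=\max_{i\in D}c_i\mu_i.$$

**Theorem 2.1. (Stability.)** *If $\rho<1$, there is a deterministic stationary policy $\theta$ for which $g_\theta(\mathbf x)$ takes the same finite value $g_\theta$ at every $\mathbf x\in S$. The policy can be chosen independently of the rates and costs, in such a way that the lower limit in (1) is a limit and*
$$g_\theta\leq\frac{\kappa s}{1-\rho}\left(1+\frac{m^2}{\tau}\right).\tag{2}$$
*The induced Markov chain has an aperiodic, positive recurrent class that is entered with probability one from every state.*

The first sentence is the theorem of Tian and Shone (2025), and the other assertions come out of the same argument. The proof consists of Lemmas 3.1 and 3.2 and the deduction in Appendix A.

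## 3 An index policy

For a state $\mathbf x=(v,(x_1,\dots,x_d))$, define the *index* of demand point $i$ and the largest index by
$$I_i(\mathbf x):=\frac{x_i}{1+\delta(v,i)},\qquad H(\mathbf x):=\max_{i\in D}I_i(\mathbf x).$$

**Index policy $\theta$**

1. Let the *target* be the lowest-numbered demand point $i$ with $I_i(\mathbf x)=H(\mathbf x)$.
2. If the server is at the target, remain there. Otherwise, attempt a switch to the lowest-numbered adjacent node that is one edge closer to the target.

The target is recomputed from the current state at every step, so $\theta$ is deterministic and stationary. If any jobs are present, the target is non-empty. If none are present, the target is node 1.

For example, suppose that demand points 1 and 2 are joined through one intermediate node. At the intermediate node the server heads for the longer queue, but at node 1 it stays until $x_2>3x_1$. Its position therefore discourages frequent switching, without any record of earlier decisions.

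Let $W(\mathbf x):=\sum_{i\in D}x_i/\mu_i$ be the *workload*. Since $\mu_i\leq1$ and $x_i\leq mH(\mathbf x)$ for every $i$, we have
$$H\leq W\leq msH.\tag{3}$$
Our Lyapunov function is
$$L:=W^2-bH+b^2,\qquad\text{where } b:=2m^2s/\tau.$$
By (3), $L\geq W^2-bW+b^2\geq0$. For any function $F$ on $S$, let
$$\mathcal DF(\mathbf x):=\mathbb E_{\mathbf x}[F(\mathbf x(1))]-F(\mathbf x)$$
denote its one-step drift under $\theta$.

**Lemma 3.1. (Drift.)** *If $\rho<1$, then at every state*
$$\mathcal DL\leq-2(1-\rho)W+2s+b.\tag{4}$$

*Proof.* Fix a state $\mathbf x$ with target $i$. Put $\sigma=1$ if the server is processing a job (that is, $v=i$ and $x_i\geq1$), and $\sigma=0$ otherwise. An arrival at $j$ raises $W$ by $1/\mu_j$, and a departure lowers it by $1/\mu_i$. Since $\lambda_j<\mu_j$ for all $j$,
$$\mathcal D(W^2)=2(\rho-\sigma)W+\sum_{j\in D}\frac{\lambda_j}{\mu_j^2}+\frac{\sigma}{\mu_i}\leq2(\rho-\sigma)W+2s.\tag{5}$$

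We have $H\geq I_i$ at every state, with equality at $\mathbf x$. Hence $\mathcal DH(\mathbf x)\geq\mathcal DI_i(\mathbf x)$, whether or not the target changes at the next step. Arrivals cannot decrease $I_i$, so for a lower bound we need only consider the server's action. There are three cases.

(a) *Processing.* With probability $\mu_i\leq1$, the index $I_i$ falls by one. Thus $b\,\mathcal DH\geq-b$.

(b) *Switching.* Let $k=\delta(v,i)$, so that $1\leq k<m$. With probability $\tau$, the index $I_i$ rises by
$$\frac{x_i}{k}-\frac{x_i}{k+1}=\frac Hk\geq\frac Hm.\tag{6}$$
By (3), $b\,\mathcal DH\geq b\tau H/m=2msH\geq2W$.

(c) *Idling.* Here $v=i$ and $x_i=0$, so the system is empty and $b\,\mathcal DH\geq0=2W$.

In each case $b\,\mathcal DH\geq2(1-\sigma)W-b$. Subtracting this from (5) gives (4). $\square$

The next lemma ensures that the average cost does not depend on the initial state.

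**Lemma 3.2. (Accessibility.)** *Under $\theta$, the state $\mathbf z:=(1,(0,\dots,0))$ is accessible from every state.*

*Proof.* Follow the trajectory on which no jobs arrive and every attempted service or switch succeeds at once. Each of its steps has positive probability. While jobs remain, $H>0$, so every switch strictly increases $H$ by (6). For fixed job counts $H$ takes at most $|V|$ values, so a job departs after at most $|V|-1$ consecutive switches. The system therefore empties in finitely many steps, after which the server follows a shortest path to node 1. $\square$

Theorem 2.1 follows from these two lemmas by the usual Foster–Lyapunov argument, which is written out in Appendix A.

**Remark 3.3.** Tian and Shone (2025) also mention a model with positive switching rates that depend on the edge and the direction of travel. The same policy and proof apply to it. One uses the largest switching rate when scaling time, and lets $\tau$ denote the smallest in all of the estimates.

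## 4 Conclusions

Stability under interruptible setups has a direct explanation. Processing reduces the workload, while traveling raises the largest index at a rate at least proportional to the workload. The function $W^2-bH$ records both kinds of progress, so a single time step is enough for the analysis.

We do not claim that the index policy is optimal. The longer argument of Tian and Shone (2025) also yields an optimal policy as a limit of finite-state optimal policies. That conclusion is not part of their stability theorem, and we have not reproved it. Our argument instead supplies an explicit stable policy, which requires $d$ index evaluations per decision and has the cost guarantee (2).

## Appendix A: Proof of Theorem 2.1

*Proof.* Let $\theta$ be the index policy, and write $\varepsilon:=1-\rho$ and $C:=2s+b$. From a given state, only finitely many states can be reached in a given number of steps, so all finite-horizon expectations below are finite. Note also that $0\leq f\leq\kappa W$.

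**Step 1: The time and cost to reach $\mathbf z$ have finite means.** Let $\ell(\mathbf x)$ be the least number of steps in which $\mathbf z$ can be reached from $\mathbf x$, which is finite by Lemma 3.2. Every possible transition between distinct states has probability at least $p:=\min_{i\in D}\min\{\lambda_i,\mu_i,\tau\}$. Put $u(\mathbf x):=(p/2)^{\ell(\mathbf x)}\in(0,1]$. From any $\mathbf x\neq\mathbf z$, some transition reduces $\ell$ by one, and hence
$$\mathcal Du(\mathbf x)\geq p\,(p/2)^{\ell(\mathbf x)-1}-u(\mathbf x)=u(\mathbf x).$$

Only finitely many states have $\varepsilon W<C+\varepsilon$, so we can choose $K>0$ with $\varepsilon W+Ku\geq C+\varepsilon$ throughout $S$. By (4), the non-negative function $G:=L+K(1-u)$ satisfies
$$\mathcal DG\leq-2\varepsilon W+C-Ku\leq-\varepsilon(1+W)\qquad\text{on }S\setminus\{\mathbf z\}.$$

Let $\eta:=\inf\{t\geq1:\mathbf x(t)=\mathbf z\}$ and take $\mathbf x\neq\mathbf z$. Sum the last inequality over $t<\min\{\eta,T\}$, take expectations and let $T\to\infty$. Since $G\geq0$, this gives
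$$\mathbb E_{\mathbf x}\left[\sum_{t=0}^{\eta-1}\bigl(1+W(\mathbf x(t))\bigr)\right]\leq\frac{G(\mathbf x)}{\varepsilon}.$$
The left-hand side is also finite for $\mathbf x=\mathbf z$, by conditioning on the finitely many outcomes of the first step. Thus both $\mathbb E_{\mathbf x}[\eta]$ and $B_{\mathbf x}:=\mathbb E_{\mathbf x}\bigl[\sum_{t<\eta}f(\mathbf x(t))\bigr]$ are finite for all $\mathbf x\in S$.

In particular, $\mathbf z$ is positive recurrent and is reached with probability one from every state. Its class is aperiodic, since $\mathbf z$ has self-transition probability $1-\sum_i\lambda_i>0$.

**Step 2: The average cost is a constant.** Let $J_{\mathbf x}(T):=\mathbb E_{\mathbf x}\bigl[\sum_{t<T}f(\mathbf x(t))\bigr]$. We use the renewal-reward theorem (Ross (1996), Section 3.6) in the following form. Suppose non-negative costs accrue over independent, identically distributed cycles with finite mean length and finite mean cost. Then the expected cost up to time $T$, divided by $T$, converges to the mean cycle cost divided by the mean cycle length.

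Applied to successive returns to $\mathbf z$, this gives
$$J_{\mathbf z}(T)/T\to g_\theta:=B_{\mathbf z}/\mathbb E_{\mathbf z}[\eta]<\infty.$$
For any $\mathbf x\in S$ and $T\geq n$, the strong Markov property and $f\geq0$ give
$$\mathbb P_{\mathbf x}(\eta\leq n)\,J_{\mathbf z}(T-n)\leq J_{\mathbf x}(T)\leq B_{\mathbf x}+J_{\mathbf z}(T).$$
Divide by $T$, let $T\to\infty$ and then let $n\to\infty$. We obtain $J_{\mathbf x}(T)/T\to g_\theta$ for every $\mathbf x\in S$.

**Step 3: The cost bound.** Summing (4) over $t<T$, taking expectations and using $L\geq0$, we find
$$2\varepsilon\,\mathbb E_{\mathbf x}\left[\sum_{t=0}^{T-1}W(\mathbf x(t))\right]\leq L(\mathbf x)+CT.$$
Since $f\leq\kappa W$, it follows that $g_\theta\leq\kappa C/(2\varepsilon)$, which is (2). $\square$
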